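# Downward Exploration: Contextual Bandit Regret Is Governed by the Optimal Arms Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which arms a contextual bandit learner has to pay for. Regret bounds for linear, kernel and neural bandits grow with the effective dimension of all the arms on offer, which for neural tangent kernels can be almost as large as the horizon $T$. We show that only the optimal arms matter. With $n$ arms per round, a polynomial-time learner has regret $\widetilde O(\sqrt{nT\Gamma^*})$, where $\Gamma^*$ is a given bound on the information gain of the optimal arms alone. The learner is not told where these arms lie, and the other arms may span any number of dimensions. The rate is minimax optimal up to logarithms. The same principle holds for adaptively chosen arms and, statistically, for every reward class under i.i.d. contexts. Our learner lowers the scores of uncertain arms and then randomizes. In contrast, every learner that ranks arms by a convex score, including UCB and Thompson sampling with any tuning, can have linear regret when the optimal arm never changes.

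## 1 Introduction

In a contextual bandit, a learner repeatedly sees $n$ arms, plays one, and observes only that arm's reward. The usual ways of balancing exploitation and exploration are upper confidence bounds (UCB), Thompson sampling, and randomization around a regression estimate. Their guarantees depend on the difficulty of estimating the reward on all the arms presented, or on all those played. For neural bandits this difficulty is measured by the effective dimension of the neural tangent kernel (NTK), and the resulting bounds can be vacuous (Deb et al., 2023). Yet the arms worth playing may be far simpler than the rest. A catalogue can contain endless varieties of poor items and only a few kinds of good ones.

Ban, Yan, Banerjee and He (2026) introduce two ideas that bear on this gap. The first is that exploration has a direction, so an arm's score may need a *downward* correction as well as an upward one. The second appears in the analysis of their algorithm, EE-Net. They compare the real run with an imaginary run trained only on the optimal arm of each round. They bound the difference between the runs through the diameter of a parameter ball, which is effective only when training barely changes the predictions. Their final bound again involves all $Tn$ arms.

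The imaginary run suggests a stronger possibility:

> Can a bandit learner pay only for the difficulty of learning from the optimal arms, without being told which arms they are?

We prove that it can, and that downward exploration achieves this. Our contributions are as follows.

1. For arms fixed in advance, we give a polynomial-time learner whose regret against any comparator depends only on the information gain of that comparator's arms (Theorem 1).
2. For adaptively chosen arms, we obtain such a bound in polynomial time, and the optimal rate in exponential time (Theorem 2).
3. For i.i.d. contexts and any reward class, we bound the regret by the fat-shattering dimension of the class on the optimal arms (Theorem 3). This covers finite networks outside the NTK regime.
4. We prove a matching lower bound, and show that no convex scoring rule has a guarantee of this kind (Theorem 4).

| Setting | Earlier bounds | This paper | Time |
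|---|---|---|---|
| Fixed arms | $\sqrt{nT(\Gamma^{\rm all}_\lambda+\lambda B^2)}$, $\ \sqrt{T\Gamma^{\rm all}}$ | $\sqrt{nT(\Gamma^*_\lambda+\lambda B^2)}$ | polynomial |
| Adaptive arms | $\Gamma^{\rm all}\sqrt T$ | $\Gamma^*\sqrt{nT}$ | polynomial |
| Adaptive arms | $\sqrt{nT\Gamma^{\rm all}}$ | $\sqrt{nT\Gamma^*}$ | exponential |

*Table 1: Regret up to logarithms. $B$ bounds the reward norm and $\lambda$ is the regularizer, equal to $B^{-2}$ when omitted.*

Section 3 defines the problem and Section 4 describes the method. Sections 5 and 6 give the upper and lower bounds. All proofs are in the appendices.

## 2 Related Work

Confidence-based methods give regret $\widetilde O(d\sqrt T)$ in $d$ dimensions (Abbasi-Yadkori et al., 2011). Splitting the data into levels improves this to $\widetilde O(\sqrt{dT})$ for arms fixed in advance (Auer, 2002; Chu et al., 2011). Both approaches extend to kernels and wide networks (Valko et al., 2013; Zhou et al., 2020; Kassraie and Krause, 2022). Inverse gap weighting reduces the problem to regression (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). For adaptive arms with $n\le d$ and $T\ge d^2$, Jin (2026) determines the minimax rate $\widetilde\Theta(n^{1/4}\sqrt{dT})$. All these bounds count directions that occur only in suboptimal arms. We borrow both the levels and inverse gap weighting.

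Instance-dependent analyses use reward gaps, disagreement or zooming (Slivkins, 2014; Foster et al., 2021). They make suboptimal arms cheaper to rule out, but still pay for ruling them out. We assume no gap, and our learner need never rule out an unfamiliar arm. The trade-off between occasional probes and missed opportunities goes back to apple tasting (Helmbold et al., 2000).

In offline learning, pessimism replaces coverage of all policies by coverage of a single policy (Jin et al., 2021; Rashidinejad et al., 2021). Our results are an online counterpart. Girard et al. (2025) use pessimism online for a different purpose, namely fast rates relative to a policy class. To our knowledge, no earlier gap-free regret bound for these models depends only on the complexity of the optimal arms.

For adaptive data, fixed-design confidence widths are not valid in general (Lattimore, 2023). Janz et al. (2020) reduce the extra cost for Matérn kernels by partitioning the domain. We use sample compression (Littlestone and Warmuth, 1986). Our inefficient learners run exponential weights over compressed descriptions, as in Ben-David et al. (2009), Hopkins et al. (2022) and Jin (2026). Theorem 3 also uses the partial concept classes of Alon et al. (2021).

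## 3 Problem Definition

Let $n,T\ge2$. In round $t$ the learner sees arms $x_{t,1},\dots,x_{t,n}\in\mathcal X$, chooses $i_t$, and observes $r_t=r_{t,i_t}$. The reward vector lies in $[0,1]^n$. Given the past and the current arms, it is independent of $i_t$ and has means $h(x_{t,i})$.

A *comparator* is a sequence $u=(u_t)$ of arm indices, unknown to the learner. The regret against it is
$$R_T(u)=\mathbb E\sum_{t=1}^T\big(h(x_{t,u_t})-h(x_{t,i_t})\big).$$
Taking $u_t$ optimal in every round gives the usual pseudo-regret.

In the **fixed** setting, the arms and comparator are arbitrary but chosen in advance, and reward vectors are independent across rounds. In the **adaptive** setting, the arms and $u_t$ may depend on everything before round $t$.

**Assumption 1.** There is a known feature map $\phi$ into a Hilbert space, with $\|\phi(x)\|\le1$, such that $h(x)=\langle\theta^*,\phi(x)\rangle$. A bound $B\ge\max\{1,\|\theta^*\|\}$ is known.

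This is assumed everywhere except in Theorem 3. Arms may repeat.

**Notation.** Let $\mathbf K_u$ be the Gram matrix of the $T$ vectors $\phi(x_{t,u_t})$. Define
$$\Gamma_\lambda(u)=\log\det(\mathbf I+\mathbf K_u/\lambda),\qquad \Gamma(u)=\Gamma_{1/B^2}(u).$$
The same quantity for all $Tn$ arms is $\Gamma_\lambda^{\rm all}\ge\Gamma_\lambda(u)$. We write $\|v\|_A^2=\langle v,Av\rangle$ and $a_+=\max\{a,0\}$. Running time counts real-number operations and kernel evaluations.

## 4 Proposed Method: DownEx

DownEx scores an arm by adding two terms.

**(1) Exploitation score.** Given a data set $D$, put $A=\lambda\mathbf I+\sum_{(x,r)\in D}\phi(x)\phi(x)^\top$. The exploitation score is the ridge prediction
$$f(x)=\Big\langle\phi(x),\,A^{-1}\sum_{(x',r)\in D}r\,\phi(x')\Big\rangle .$$

**(2) Exploration score.** Let $w(x)=\|\phi(x)\|_{A^{-1}}$ be the width of $x$, and let $\beta=\sqrt{\log(2nT)}$. The exploration score is $-\beta w(x)$, so it always points downward. After clipping, the total score is
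$$L(x)=\big(\min\{1,f(x)\}-\beta w(x)\big)_+.\tag{1}$$

Arms with low scores are still played occasionally. In the fixed setting we organize this by levels.

> **Algorithm 1 (fixed arms).** Input: $\lambda>0$ and an integer $M\ge1$.
>
> For $\ell\in[M]$, set $\varepsilon_\ell=2^{-\ell}$, $q_\ell=2^{\ell-1}/(2^M-1)$ and $D^\ell=\emptyset$. In round $t$:
>
> 1. Compute scores $L^\ell$ and widths $w^\ell$ from each $D^\ell$. Set $C^1=[n]$.
> 2. For $\ell=1,\dots,M-1$, draw $z$ uniformly from $[0,\varepsilon_\ell]$. Set $\tau^\ell=\max_{i\in C^\ell}L^\ell(x_{t,i})-z$ and $C^{\ell+1}=\{i\in C^\ell:L^\ell(x_{t,i})\ge\tau^\ell\}$.
> 3. Draw $\ell_t\sim q$. With probability $1/2$, play a uniform member of $C^{\ell_t}$. Otherwise play its member of largest width $w^{\ell_t}$, breaking ties by index.
> 4. Add the observation to $D^{\ell_t}$ only.

In the adaptive setting, (1) is replaced by a score that remains valid under adaptivity.

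> **Algorithm 2 (adaptive arms).** Input: $\gamma\ge1$. In round $t$:
>
> 1. Compute a score $L_i\in[0,1]$ for each arm by the procedure of Lemma 6.
> 2. Choose $\hat\imath\in\arg\max_iL_i$. Set $p_i=1/(n+\gamma(L_{\hat\imath}-L_i))$ for $i\ne\hat\imath$, and give $\hat\imath$ the remaining probability.
> 3. Play $i_t\sim p$.

**Remark 1 (Exploration direction).** Earlier level-based methods stop to explore whenever some candidate is uncertain. DownEx drops an uncertain arm from the later levels when its lower score is poor, even if that arm might be optimal. A stream of novel poor arms therefore cannot force extra exploration.

## 5 Regret Analysis

**Theorem 1.** *In the fixed setting, for every comparator $u$, Algorithm 1 satisfies*
$$R_T(u)\le M\left(\frac{3T}{2^M}+32\cdot2^M\,Q(u)\right),$$
*where*
$$Q(u)=1+\min\Big\{n\big(\lambda B^2+\beta^2\Gamma_\lambda(u)\big),\ (\lambda B^2+\beta^2)\,\Gamma^{\rm all}_\lambda\Big\}.$$
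*In particular, given $\bar Q\ge Q(u)$, the choice $M=\max\{1,\lceil\frac12\log_2(T/\bar Q)\rceil\}$ gives $R_T(u)=O(\sqrt{T\bar Q}\log T)$.*

The first term in the minimum is the main result. With $\lambda=B^{-2}$ it gives regret $\widetilde O(\sqrt{nT(1+\Gamma(u))})$. If the optimal features lie in an unknown $k$-dimensional subspace, then $\Gamma(u)\le k\log(1+B^2T)$. The regret is then $\widetilde O(\sqrt{nkT})$, with no dependence on the ambient dimension and only logarithmic dependence on $B$. The second term shows that the same algorithm also recovers the earlier bound $\widetilde O(\sqrt{T\Gamma^{\rm all}})$.

For the adaptive setting, let $\Gamma(u;P)$ be $\Gamma(u)$ computed from the rounds in $P$ only. Define
$$\Xi(u)=\min\sum_j\Gamma(u;P_j)\big(1+\Gamma(u;P_j)\big),$$
where the minimum is over partitions $(P_j)$ of $[T]$, chosen in hindsight.

**Theorem 2.** *In the adaptive setting:*

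*(a) Algorithm 2 runs in time polynomial in $n,T,B$, and for every comparator,*
$$R_T(u)\le\frac{2nT}{\gamma}+O\big(\gamma\log(BT)\big)\big(1+\mathbb E\,\Xi(u)\big).$$
*If $\Gamma(u)\le k$ almost surely for a known $k\ge1$, tuning $\gamma$ gives $O(k\sqrt{nT\log(BT)})$.*

*(b) Given such a $k$, an exponential-time learner has regret $O(\sqrt{nkT\log(nBT)})$.*

The principle does not need linearity. Let $\mathcal F\subseteq[0,1]^{\mathcal X}$, with $\mathcal X$ countable to avoid measurability questions. Points $x_1,\dots,x_k$ are *$\varepsilon$-shattered* if there are numbers $a_j$ such that, for every $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ satisfies $\sigma_j(f(x_j)-a_j)\ge\varepsilon$ for all $j$. Let $\mathrm{fat}_\varepsilon(\mathcal F;U)$ be the largest size of an $\varepsilon$-shattered subset of $U$.

**Theorem 3.** *Fix $\mathcal F$, $k\ge1$ and $\varepsilon\in[1/T,1]$. There is a learner with the following guarantee. Suppose that $h\in\mathcal F$ and the menus $(x_{t,1},\dots,x_{t,n})$ are i.i.d. Suppose also that the comparator's arms lie in a fixed, unknown set $U$ with $\mathrm{fat}_\varepsilon(\mathcal F;U)\le k$. Then*
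$$R_T(u)\le3\varepsilon T+\widetilde O(\sqrt{nkT}).$$

Outside $U$, the class need not be learnable at all. For an example, take all ReLU networks of a given architecture, with arbitrary weights and clipped outputs. If the optimal arms lie in an unknown $k_0$-dimensional input subspace, then $k$ can be taken as the pseudo-dimension of the same architecture with only $k_0$ inputs.

**Remark 2 (Scope).** The optimal rates use an upper bound on the comparator's complexity. Without one, taking $\lambda=B^{-2}$ and $2^M\asymp\sqrt{T/n}$ in Theorem 1 still gives $\widetilde O((1+\Gamma(u))\sqrt{nT})$. Theorem 3 makes no claim about running time.

**Remark 3 (Proof workflow).** The mechanism is clearest in the following one-sided form of the inverse gap weighting inequality.

**Lemma 1.** *For any scores $L_i$, mean rewards $h_i$ and index $u$, the distribution in Algorithm 2 satisfies*
$$h_u-\sum_ip_ih_i\le\frac{2n}\gamma+\sum_ip_i(L_i-h_i)+\frac\gamma4\,p_u\,(h_u-L_u)_+^2 .$$

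Downward scores make the middle term nonpositive. The last term is the expectation of an error charged only when the comparator's arm is played. The learner cannot recognize those rounds, but their data form a subsample of the imaginary run. The analysis can therefore discard all other data.

### 5.1 Connection to Neural Tangent Kernel

The feature map may be the scaled gradient of a network at initialization, or the feature map of the normalized NTK. If the NTK matrix $\mathbf H$ on all arms is invertible, Assumption 1 holds on those arms with $B=O(1+S)$ at fixed depth. Here $S=\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}$ is the norm parameter of Zhou et al. (2020) and Ban et al. (2026), and $\mathbf h$ is the vector of mean rewards. If the optimal arms take at most $k$ distinct values, Theorem 1 gives $\widetilde O(\sqrt{nkT})$ even when $S$ is polynomial in $T$.

On the sphere, the ReLU NTK of any fixed depth satisfies
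$$\|\phi(x)-\phi(x')\|^2\le C\|x-x'\|,\tag{2}$$
by the endpoint expansion of Bietti and Bach (2021).

**Corollary 1.** *Assume (2). Suppose the comparator's arms lie in an unknown set that can be covered by $C\rho^{-k}$ balls of radius $\rho$, for every $\rho\le1$. With suitable parameters, Algorithm 1 has regret $\widetilde O(\sqrt{nT}\,(B^2T)^{k/(4k+2)})$, and Algorithm 2 has regret $\widetilde O(\sqrt{nT}\,(B^2T)^{k/(2k+2)})$.*

For example, with bounded $n$ and $B$ and optimal arms along a curve, Algorithm 1 has regret $\widetilde O(T^{2/3})$ in every input dimension.

## 6 Lower Bounds

**Definition 1 (Upward learner).** A two-armed learner is *upward* if, before seeing the arms of round $t$, it chooses a convex function $F_t$ on feature space. This choice may depend arbitrarily on the past and on randomness. It then plays arm $i$ with probability at least $1/2$ whenever $F_t(\phi(x_{t,i}))$ is at least the score of the other arm.

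With uniform tie-breaking, this includes maximization over any bounded confidence set of parameters, and Thompson sampling over parameters with any prior. It also includes greedy, $\varepsilon$-greedy and inverse gap weighting around any linear estimate.

**Theorem 4.** *In the fixed setting:*

*(a) Let $k$ divide $T$, with $T\ge nk$. Every learner has regret $\Omega(\sqrt{nkT})$ on some instance with $B=\sqrt{nk}$ whose optimal arms have $\Gamma(u)=k\log(1+nT)$.*

*(b) Every upward learner has regret at least $T/4$ on some noiseless instance with $B=\sqrt{2T+2}$ whose optimal arm is the same in all rounds.*

Part (a) shows that Theorems 1 and 2(b) are optimal up to logarithms, including the factor $\sqrt n$. In part (b), $\Gamma(u)=O(\log T)$, so both versions of DownEx have regret $\widetilde O(\sqrt T)$.

## 7 Conclusion

The regret of a contextual bandit can be controlled by the complexity of its optimal arms alone. This holds efficiently for kernels and statistically for arbitrary reward classes, and convex scoring rules cannot achieve it. Two questions remain open. One is whether the rate of Theorem 2(b) is attainable in polynomial time. The other is whether the optimal rate is attainable without a prior bound on $\Gamma(u)$.

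## Appendix A. Proof of Theorem 1

### A.1 Bounds for Generic Features

Let $v_1,\dots,v_m$ have Gram matrix $\mathbf K$, and put $A_s=\lambda\mathbf I+\sum_{j\le s}v_jv_j^\top$. The matrix determinant lemma and the inequality $\log(1+y)\ge\frac12\min\{1,y\}$ give the standard bound
$$\sum_s\min\{1,\|v_s\|^2_{A_{s-1}^{-1}}\}\le2\log\det(\mathbf I+\mathbf K/\lambda).\tag{3}$$
The determinant lemma also shows that this log-determinant is a monotone submodular function of the index set.

### A.2 Exploration Error Bound

Within a round, write $L^\ell_i$, $w_i^\ell$ and $h_i$ for the values at arm $i$, and write $u=u_t$. Define
$$\Delta_t^\ell=\mathbb 1\{u\in C^\ell\}\Big(\max_{i\in C^\ell}(L^\ell_i-h_i)_++(h_u-L_u^\ell)_+\Big)\in[0,2].$$

**Lemma 2.** *For every level $\ell$, $\ \mathbb E\sum_t(\Delta_t^\ell)^2\le32\,Q(u)/q_\ell$.*

*Proof.* Condition on all the learner's random draws, and on the reward vectors of all rounds with $\ell_t<\ell$. By induction on the level, this determines $C^\ell$ in every round. Widths do not depend on rewards, so it also determines the arms entering $D^\ell$. The noises $\xi_s=r_s-h(x_{s,i_s})$ in $D^\ell$ remain independent and centered.

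Let $A$ be the design matrix of level $\ell$ in round $t$. For an arm $i$ with feature $\phi_i$,
$$f(x_{t,i})-h_i=\sum_s a_s\xi_s-b_i,$$
where $b_i=\lambda\langle\phi_i,A^{-1}\theta^*\rangle$ and $a_s=\langle\phi_i,A^{-1}\phi(x_{s,i_s})\rangle$. Moreover $\sum_sa_s^2\le(w_i^\ell)^2$. By Hoeffding's inequality, the noise term has absolute value at most $\beta w_i^\ell$ for all $i$, except with probability $2ne^{-2\beta^2}=1/(2nT^2)$. These exceptions contribute at most $1$ to the expected sum.

Put $\bar w_i=\min\{1,w_i^\ell\}$ and $\bar b_i=|b_i|\,\mathbb 1\{w_i^\ell\le1\}$. If $w_i^\ell>1$, then $L_i^\ell=0$ because $\beta\ge1$. Outside the exceptions, we therefore have
$$L_i^\ell-h_i\le\bar b_i,\qquad h_i-L_i^\ell\le\bar b_i+2\beta\bar w_i .$$
It follows that
$$(\Delta_t^\ell)^2\le8\max_{i\in C^\ell}\bar b_i^2+8\beta^2\,\mathbb 1\{u\in C^\ell\}\,\bar w_u^2.\tag{4}$$

The potential $\lambda^2\langle\theta^*,A^{-1}\theta^*\rangle$ is nonnegative and is initially at most $\lambda B^2$. By the Sherman–Morrison formula, adding arm $i$ lowers it by $b_i^2/(1+(w_i^\ell)^2)\ge\bar b_i^2/2$. Hence
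$$\sum_{t:\,\ell_t=\ell}\bar b_{i_t}^2\le2\lambda B^2.$$

Next consider only the rounds with $\ell_t=\ell$ and $i_t=u_t$. Deleting all other data from $A$ can only increase widths. Thus (3) and monotonicity give
$$\sum_{t:\,\ell_t=\ell,\ i_t=u_t}\bar w_{u_t}^2\le2\Gamma_\lambda(u).$$

Each member of $C^\ell$ is played at level $\ell$ with conditional probability at least $q_\ell/(2n)$. Bound the maximum in (4) by a sum over $C^\ell$. The last two displays then bound the expected sum of the right side of (4) by
$$\frac{32n}{q_\ell}\big(\lambda B^2+\beta^2\Gamma_\lambda(u)\big).$$

For the other term in $Q(u)$, Cauchy–Schwarz gives $\bar b_i^2\le\lambda B^2\bar w_i^2$. So the right side of (4) is at most $8(\lambda B^2+\beta^2)\max_{i\in C^\ell}\bar w_i^2$. The widest candidate is played at level $\ell$ with probability at least $q_\ell/2$. By (3), the expected sum is at most $32(\lambda B^2+\beta^2)\Gamma_\lambda^{\rm all}/q_\ell$. ∎

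### A.3 Main Proof

Fix a round and let $v^\ell=\min_{i\in C^\ell}h_i$, which is nondecreasing in $\ell$. The cost of dropping the comparator at level $j$ is
$$Y^j=\mathbb 1\{u\in C^j\setminus C^{j+1}\}\,(h_u-v^{j+1})_+ .$$
When it is dropped, every $i\in C^{j+1}$ has $L_i^j\ge\tau^j>L_u^j$. Therefore
$$Y^j\le\mathbb 1\{\tau^j>L_u^j\}\big(\Delta^j-(\tau^j-L_u^j)\big)_+ .$$
Given the past and $C^j$, the value $\Delta^j$ is fixed and $\tau^j$ has density at most $1/\varepsilon_j$. Integrating gives $\mathbb EY^j\le\mathbb E(\Delta^j)^2/(2\varepsilon_j)$.

Let $\ell\ge2$. If $u\in C^{\ell-1}$, every $i\in C^\ell$ has $L_i^{\ell-1}\ge L_u^{\ell-1}-\varepsilon_{\ell-1}$. Hence
$$h_u-v^\ell\le\varepsilon_{\ell-1}+\Delta^{\ell-1}\le3\varepsilon_\ell+\frac{(\Delta^{\ell-1})^2}{2\varepsilon_{\ell-1}}.$$
Otherwise $h_u-v^\ell\le\sum_{j\le\ell-2}Y^j$. Combining the two cases,
$$\mathbb E[h_u-v^\ell]\le3\varepsilon_\ell+\sum_{j<M}\frac{\mathbb E(\Delta^j)^2}{2\varepsilon_j}.$$
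This also holds for $\ell=1$, because $3\varepsilon_1\ge1$.

The product $q_\ell\varepsilon_\ell$ has the same value $\eta\in(2^{-M-1},2^{-M}]$ at every level. Average over the independent draw $\ell_t$, sum over $t$, and apply Lemma 2:
$$R_T(u)\le3M\eta T+\frac{16M\,Q(u)}{\eta}.$$
This gives the stated bound. The tuned bound follows by substitution when $\bar Q\le T$, and is trivial otherwise. ∎

## Appendix B. Proof of Theorem 2

Rescale by setting $\psi(x)=B\phi(x)$ and $\theta=\theta^*/B$, so that $\|\theta\|\le1$. Let $\psi_s$ be the rescaled feature played in round $s$, and let $\xi_s=r_s-\langle\theta,\psi_s\rangle$. For a set $\mathcal S$ of rounds, define
$$A_{\mathcal S}=\mathbf I+\sum_{s\in\mathcal S}\psi_s\psi_s^\top,\qquad \Gamma(\mathcal S)=\log\det A_{\mathcal S}.$$
Set
$$G=\lceil BT\rceil,\qquad\Lambda=\log\big(4T^2(2G+1)\big),\qquad\kappa=640\Lambda .$$

### B.1 Short Descriptions

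The first lemma uses a determinant argument in the spirit of online row sampling (Cohen et al., 2016).

**Lemma 3.** *Let $v_1,\dots,v_m$ be fixed vectors with Gram matrix $\mathbf K$. Select each index $s$ in turn with probability $p_s$, which may depend on earlier selections. Let $d_s$ be the distance from $v_s$ to the span of the earlier selected vectors. Then*
$$\mathbb E\sum_s\min\{p_s,d_s^2\}\le2\log\det(\mathbf I+\mathbf K).$$

*Proof.* Let $N_s=\mathbf I+\sum v_jv_j^\top/p_j$, with the sum over selected $j\le s$. The operator $N_{s-1}$ preserves the span of the earlier selected vectors and is the identity on its orthogonal complement. Thus $\|v_s\|^2_{N_{s-1}^{-1}}\ge d_s^2$.

The conditional expected increase of $\log\det N_s$ is therefore at least $p_s\log(1+d_s^2/p_s)\ge\frac12\min\{p_s,d_s^2\}$, read as $0$ when $p_s=0$. Finally, $\mathbb EN_m\preceq\mathbf I+\sum_sv_sv_s^\top$, and $\log\det$ is concave and monotone. ∎

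A *code* consists of a set $J\subseteq[T]$ and, for each $j\in J$, a multiple $c_j\in[-1,1]$ of $1/G$. Given vectors $(v_j)_{j\in J}$, let $(e_j)$ be their Gram–Schmidt orthonormalization in time order, with $e_j=0$ for a dependent vector. Define
$$\hat g_s(v)=\sum_{j\in J,\,j\le s}c_j\langle e_j,v\rangle,\qquad\rho_s(v)=\operatorname{dist}\big(v,\operatorname{span}\{e_j:j\in J,\,j\le s\}\big)+T^{-1/2}.$$
The code *describes* a vector $g$ with $\|g\|\le1$ if $|c_j-\langle g,e_j\rangle|\le1/G$ for all $j\in J$. In that case, for $\|v\|\le B$,
$$|\hat g_s(v)-\langle g,v\rangle|\le\rho_s(v),\tag{5}$$
since the rounding error is at most $B\sqrt T/G\le T^{-1/2}$.

### B.2 Downward Scores for Adaptive Data

Apply a code to the played vectors $v_j=\psi_j$, and set
$$\omega_s=\operatorname{sign}(\hat g_s(\psi_s))\,\big(|\hat g_s(\psi_s)|-\rho_s(\psi_s)\big)_+ .$$
In round $t$, an *atom* is a vector $\alpha\in\mathbb R^{t-1}$ of one of three kinds: zero, a signed coordinate vector, or
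$$\alpha=\frac{\omega}{\|\omega\|^2/8+|J|\Lambda},\qquad \omega=(\omega_s)_{s<t},$$
for a code with $J\neq\emptyset$. Since $\Lambda\ge2$, every atom has norm at most $1$. Write $\Psi\alpha=\sum_{s<t}\alpha_s\psi_s$.

**Lemma 4.** *With probability at least $1-1/T$, every atom in every round satisfies $|\langle\alpha,\xi\rangle|\le1$.*

*Proof.* Only the third kind needs an argument. For a fixed code, $\omega_s$ depends only on $\psi_1,\dots,\psi_s$. By Hoeffding's lemma, both processes $\exp(\pm\sum_s\omega_s\xi_s-\frac18\sum_s\omega_s^2)$ are supermartingales. By Ville's inequality, each ever exceeds $e^{|J|\Lambda}$ with probability at most $e^{-|J|\Lambda}$.

There are at most $(T(2G+1))^j$ codes of size $j$. The total failure probability is thus at most $2\sum_{j\ge1}(4T)^{-j}\le1/T$. ∎

**Lemma 5.** *There is a randomized procedure that, given $g$ with $\|g\|\le1$, either gives up or returns an atom with $\langle g,\Psi\alpha\rangle\ge1$. Its running time is polynomial in $T$ and $\log(1/\delta)$. It gives up with probability at most $\delta$ whenever some $\mathcal S\subseteq[t-1]$ satisfies*
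$$\sum_{s\in\mathcal S}\langle g,\psi_s\rangle^2\ge\kappa\,(1+\Gamma(\mathcal S)).\tag{6}$$

*Proof.* Write $g_s=\langle g,\psi_s\rangle$. If some $|g_s|\ge1$, return the corresponding signed coordinate vector.

Otherwise, minimize the submodular function $\kappa\Gamma(\mathcal S)-\sum_{s\in\mathcal S}g_s^2$. This takes polynomially many evaluations and arithmetic operations (Schrijver, 2000). If any set satisfies (6), then so does the minimizer $\mathcal S$. Give up if it does not.

Put $V=\sum_{s\in\mathcal S}g_s^2$. Form $J$ by selecting each $s\in\mathcal S$ independently with probability $p_s=g_s^2/(20\Lambda)$. Choose coefficients so that the code describes $g$. By (5), every $s<t$ satisfies
$$\omega_sg_s\ge\omega_s^2,\qquad|g_s-\omega_s|\le\min\{|g_s|,2\rho_s(\psi_s)\}.$$
For $s\in\mathcal S$, we have $4\rho_s(\psi_s)^2\le8d_s^2+8/T$ in the notation of Lemma 3. That lemma gives
$$\mathbb E\sum_{s\in\mathcal S}(g_s-\omega_s)^2\le8+20\Lambda\,\mathbb E\sum_{s\in\mathcal S}\min\{p_s,d_s^2\}\le8+40\Lambda\Gamma(\mathcal S)\le\frac V{16}.$$
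Also $\mathbb E|J|\Lambda=V/20$.

By Markov's inequality, with probability at least $1/2$ the squared error is at most $V/4$ and $|J|\Lambda\le V/5$. The triangle inequality then gives $\|\omega\|^2\ge V/4$. In particular $J\ne\emptyset$, and since $7/32\ge1/5$,
$$\sum_{s<t}\omega_sg_s\ge\|\omega\|^2\ge\|\omega\|^2/8+|J|\Lambda .$$
So the resulting atom has the required property. This can be checked directly. Make $\lceil\log_2(1/\delta)\rceil$ attempts, and give up if all fail. ∎

**Lemma 6.** *Scores $L\in[0,1]$ can be computed in time polynomial in $n,T,B$ so that, with probability at least $1-2/T$, the following holds. For every round $t$, every presented arm with rescaled feature $\psi$ and mean $h$, and every $\mathcal S\subseteq[t-1]$,*
$$L\le h,\qquad(h-L)^2\le288\kappa\,(1+\Gamma(\mathcal S))\min\{1,\|\psi\|^2_{A_{\mathcal S}^{-1}}\}+36/T^2 .$$

*Proof.* For each $W=2^{-j}$ with $0\le j\le\lceil\log_2T\rceil$, run the following approachability iteration (Blackwell, 1956). Start from $Z=0$ and take $N=\lceil4B^2T/W^2\rceil$ steps:

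- If $\langle Z,\psi\rangle\le W\|Z\|$, take $\alpha=0$.
- Otherwise, call Lemma 5 with $g=WZ/\langle Z,\psi\rangle$, which has norm less than $1$. Abandon this $W$ if the call gives up.
- Add $y=\psi-W\Psi\alpha$ to $Z$.

In the second case $\langle g,y\rangle\le0$. So in both cases $\langle Z,y\rangle\le W\|Z\|$, and also $\|y\|\le2B\sqrt T$. Hence $\|Z+y\|^2\le(\|Z\|+W)^2+4B^2T$. By induction, $\|Z\|\le mW+2B\sqrt{Tm}$ after $m$ steps.

If the run finishes, the average atom $\bar\alpha$ therefore satisfies $\|\psi-W\Psi\bar\alpha\|\le2W$. On the event of Lemma 4, the estimate $\hat h=W\sum_s\bar\alpha_sr_s$ is within $3W$ of $h$. Use the smallest $W$ whose run finishes, and output $\hat h-3W$ clipped to $[0,1]$. Then $0\le h-L\le6W$. If no run finishes, output $0$.

Choose $\delta$ so that, with probability at least $1-1/T$, none of the polynomially many calls satisfying (6) gives up. Fix $\mathcal S$ and put
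$$W_*^2=2\kappa(1+\Gamma(\mathcal S))\,\|\psi\|^2_{A_{\mathcal S}^{-1}}.$$
Every call made with parameter $W$ has
$$W^2=\langle g,\psi\rangle^2\le\|\psi\|^2_{A_{\mathcal S}^{-1}}\Big(1+\sum_{s\in\mathcal S}g_s^2\Big).$$
If $W\ge W_*$, this implies (6), so that run finishes. When $W_*\le1$, some grid value lies between $W_*$ and $\max\{2W_*,1/T\}$. In all cases, then, $h-L\le\min\{1,\max\{12W_*,6/T\}\}$. Squaring proves the claim. ∎

### B.3 Main Proof

*Proof of Lemma 1.* The left side equals
$$(h_u-L_u)-(L_{\hat\imath}-L_u)+\sum_ip_i(L_{\hat\imath}-L_i)+\sum_ip_i(L_i-h_i).$$
The third term is at most $n/\gamma$. Every arm, including $\hat\imath$, has $1/p_i\le n+\gamma(L_{\hat\imath}-L_i)$. By the AM–GM inequality,
$$h_u-L_u\le\frac\gamma4p_u(h_u-L_u)_+^2+\frac1{\gamma p_u}\le\frac\gamma4p_u(h_u-L_u)_+^2+\frac n\gamma+L_{\hat\imath}-L_u .$$
Substituting proves the lemma. ∎

*Proof of part (a).* Sum Lemma 1 over the rounds. By Lemma 6, the overestimation terms total at most $2$ in expectation. Hence
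$$R_T(u)\le\frac{2nT}\gamma+2+\frac\gamma4\,\mathbb E\sum_{t:\,i_t=u_t}\big(h(x_{t,u_t})-L_{t,u_t}\big)^2 .$$
On the event of Lemma 6, take a partition attaining $\Xi(u)$. For $t\in P_j$ with $i_t=u_t$, apply that lemma with $\mathcal S=\{s\in P_j:s<t,\ i_s=u_s\}$. This choice is allowed because the lemma holds for all sets simultaneously.

By monotonicity and (3), the sum is at most $576\kappa\,\Xi(u)+36$. The failure event adds at most $2$ to its expectation. Since $\kappa=O(\log(BT))$, the first bound follows. The trivial partition gives $\Xi(u)\le2k^2$, which yields the tuned bound. ∎

*Proof of part (b).* An expert consists of a code with $|J|\le4k$ and an arm index $a_j$ for each $j\in J$. It applies the code to $v_j=\psi(x_{j,a_j})$. In round $t$ it recommends an arm maximizing $\hat g_t(\psi(x))-\rho_t(\psi(x))$, which uses only arms already presented. The number of experts is at most $N=(1+nT(2G+1))^{4k}$.

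Fix any realized sequence. Apply Lemma 3 to the comparator's rescaled features with $p_t=\min\{1,d_t^2\}$. Since $\mathbb E|J|=\mathbb E\sum_tp_t$, some $J$ satisfies
$$|J|+\sum_t\min\{1,d_t^2\}\le4k .$$
Take the expert with this $J$, with $a_j=u_j$, and with coefficients describing $\theta$. By (5), its scores never exceed the mean rewards. Its score for $u_t$ is too low by at most $2d_t+2T^{-1/2}$. Its total shortfall against $u$ is therefore at most
$$2\sum_t\min\{1,d_t\}+2\sqrt T\le4\sqrt{kT}+2\sqrt T .$$

Now run EXP4-IX. With probability $1-1/T$, its realized regret against the best of at most $N$ experts is $O(\sqrt{nT\log N})$ when $N\ge T$, even with adaptive rewards and advice (Neu, 2015). Azuma's inequality and a union bound over the experts replace realized rewards by means at a cost of $O(\sqrt{T\log N})$. Adding the three terms proves the claim. ∎

## Appendix C. Proof of Theorem 3

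A partial concept takes values in $\{0,1,\star\}$, where $\star$ means undefined. Its class's VC dimension is defined using patterns of zeros and ones only. We use the following result.

**Compression theorem** (Alon et al., 2021). *Every partial concept class of VC dimension at most $k$ has a reconstruction map with the following property. For every realizable labeled sample of size at most $N$, some $K=\widetilde O(k\log N)$ of its examples and at most $K$ extra bits are mapped to a binary function consistent with the whole sample.*

Let $\mathbb A=\varepsilon\mathbb Z\cap[-\varepsilon,1]$. For each $f\in\mathcal F$ and each set $U'$ with $\mathrm{fat}_\varepsilon(\mathcal F;U')\le k$, define a partial concept on $\mathcal X\times\mathbb A$ by
$$c_{f,U'}(x,a)=\begin{cases}1&\text{if }x\in U'\text{ and }f(x)\ge a+\varepsilon,\\0&\text{if }f(x)\le a-\varepsilon,\\ \star&\text{otherwise.}\end{cases}$$

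**Lemma 7.** *The class of all these concepts has VC dimension at most $k$.*

*Proof.* Suppose the pairs $(x_j,a_j)$ are shattered. The all-ones pattern places every $x_j$ in a single admissible set $U'$. The points are distinct, since $x_i=x_j$ together with the patterns $(1,0)$ and $(0,1)$ would give both $a_i<a_j$ and $a_j<a_i$. The patterns therefore show that $\mathcal F$ $\varepsilon$-shatters these points of $U'$. So there are at most $k$ of them. ∎

A binary function $g$ on $\mathcal X\times\mathbb A$ defines a policy. Score each arm $x$ by the largest $a$ with $g(x,a)=1$, or by $-\varepsilon$ if there is none, and play an arm of highest score.

Call a menu *good* for $g$ if $g$ agrees with $c_{h,U}$ on every defined pair involving the menu's arms. On a good menu, every arm scores less than $h(x)+\varepsilon$, and every arm in $U$ scores at least $h(x)-2\varepsilon$. The policy then loses at most $3\varepsilon$ to the comparator.

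For $m=1,2,4,\dots$, the learner handles rounds $m+1,\dots,2m$ as follows. The first $m$ menus give $N=mn|\mathbb A|$ pairs. Enumerate all descriptions consisting of at most $K$ positions among these pairs, their labels, and at most $K$ bits. Let $\Pi_m$ be the resulting list of policies, so that $\log|\Pi_m|=\widetilde O(k)$. Run EXP4 on $\Pi_m$. Its expected regret against any fixed member is $O(\sqrt{nm\log|\Pi_m|})$ (Auer et al., 2002).

By Lemma 7 and the compression theorem, some description yields a function for which all $m$ past menus are good. A fixed description uses at most $K$ menus, and the others are independent of these. So the chance that all past menus are good for its function, while a fresh menu is bad with probability above $\rho$, is at most $e^{-\rho(m-K)}$.

For $m\ge2K$, take $\rho=2\log(m|\Pi_m|)/m$. By a union bound, with probability at least $1-1/m$ some member of $\Pi_m$ has expected shortfall at most $3\varepsilon+\rho$ per round. Beyond $3\varepsilon$ per round, the epoch thus costs at most
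$$\min\{m,\ \widetilde O(k+\sqrt{nkm})\}=\widetilde O(\sqrt{nkm}).$$
This also holds trivially when $m<2K$. Summing over the epochs proves the theorem. ∎

## Appendix D. Proof of Theorem 4

*Part (a).* For $m\ge n$, there is a prior over $n$-armed Bernoulli instances, each with a unique best arm, under which every learner has expected regret $\Omega(\sqrt{nm})$ in $m$ rounds (Auer et al., 2002, proof of Theorem 5.1).

Split time into $k$ blocks of length $m=T/k$, and draw an independent instance for each. Give the $nk$ arms orthonormal features, so that $\|\theta^*\|\le\sqrt{nk}$. Earlier blocks reveal nothing about the current one. The expected regret is therefore $\Omega(k\sqrt{nT/k})$. The optimal arms are $k$ orthonormal vectors, each repeated $T/k$ times, which gives the stated $\Gamma(u)$.

*Part (b).* Let $\phi$ be the identity on the unit ball of $\mathbb R^{T+1}$, with basis $e_0,\dots,e_T$. Draw independent uniform signs $\sigma_t$. In round $t$, offer
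$$x^*=e_0/\sqrt2\qquad\text{and}\qquad x_t=(e_0+\sigma_te_t)/\sqrt2 .$$
With $\theta^*=\sqrt2\,(e_0-\sum_t\sigma_te_t)$, their rewards are $1$ and $0$ respectively.

The past is independent of $\sigma_t$, so $F_t$ is too. The point $x^*$ is the midpoint of the two possible values of $x_t$. By convexity, $F_t(x_t)\ge F_t(x^*)$ with probability at least $1/2$. The learner then plays $x_t$ with probability at least $1/2$. Its average regret is at least $T/4$, so some fixed sign sequence attains this. ∎

## Appendix E. Connections with Neural Tangent Kernel

*Proof of Corollary 1.* Let $\lambda\le T$. Consider $m\le\lceil\lambda/\rho\rceil$ comparator arms in one ball of radius $\rho$. Project their features onto the first feature. Their Gram matrix splits into a part of rank at most one and a positive semidefinite remainder. By (2), the remainder has trace at most $2C\rho(m-1)\le2C\lambda$.

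For positive semidefinite $X$ and $Y$, we have $\log\det(\mathbf I+X+Y)\le\log\det(\mathbf I+X)+\operatorname{tr}Y$. The group's information gain is therefore at most $\log(1+T/\lambda)+2C$.

The comparator's arms can be split into at most $C\rho^{-k}+T\rho/\lambda$ such groups. With $\rho=(\lambda/T)^{1/(k+1)}$, subadditivity gives
$$\Gamma_\lambda(u)=\widetilde O\big((T/\lambda)^{k/(k+1)}\big).$$
Theorem 1 with $\lambda B^2=(B^2T)^{k/(2k+1)}$ yields the first bound. At $\lambda=B^{-2}$, the same partition gives $\Xi(u)=\widetilde O((B^2T)^{k/(k+1)})$, and Theorem 2(a) yields the second. ∎
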